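# Uniqueness in the Elfving Semidefinite Program on Compact Domains for Almost Every Polynomial Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite regression range, Qi (2009) identified the $c$-optimal designs with the solutions of a semidefinite programming problem (SDP) and gave a sufficient condition for uniqueness. We give a necessary and sufficient condition on any compact domain, and then show that uniqueness almost always holds for all $c$ at once.

Let the $k$ regression functions be linearly independent polynomials of degree at most $d$ on an arbitrary compact set. Every compact regression range spanning $\mathbb R^k$ has this form, with $d=1$. Fix $e\ge 4d+3$. For almost every positive polynomial variance function of degree at most $e$, every $c\ne0$ has exactly one optimal design, which has at most $k$ points and depends continuously on $c$. The same variance functions give uniqueness for every parameter subsystem and every matrix mean $\phi_p$ with $-\infty\le p<1$. On semialgebraic domains $e\ge 2d+1$ suffices, and this bound cannot be lowered to $2d$.

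**Keywords:** Elfving theorem, Semidefinite programming, Optimal designs, Uniqueness, Proximal normals.

## 1 Introduction

Elfving (1952) described the best designs for one linear function of the parameters through the boundary of a convex body. His theorem does not say how many such designs there are. This paper studies that question on compact domains, with no smoothness assumption on the domain.

Consider uncorrelated observations with
$$E\,Y(t)=\theta'f(t),\qquad \operatorname{Var}Y(t)=g(t),\qquad t\in T.$$
Throughout, $T\subset\mathbb R^q$ is compact, $f:\mathbb R^q\to\mathbb R^k$ is a polynomial map of degree at most $d$ (with $d\ge1$), and $f(T)$ spans $\mathbb R^k$. The variance function $g$ is continuous and positive on $T$. The classical model with compact regression range $\mathcal X$ is the case $T=\mathcal X$, $f(x)=x$, $g\equiv1$.

A design $\xi$ is a probability measure on $T$, with moment matrix $M(\xi)=\int ff'/g\,d\xi$. Let $\mathcal R$ be the convex hull of the vectors $\pm f(t)/\sqrt{g(t)}$, and let $\rho$ be its gauge. We use the Elfving theorem in the following form (Pukelsheim 2006, Theorem 2.14).

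**Theorem 1.1** *For $c\neq0$, the least variance $c'M(\xi)^-c$ among designs under which $c'\theta$ is estimable is $\rho(c)^2$. A finitely supported design attains it iff $c/\rho(c)=\int \epsilon f/\sqrt g\,d\xi$ for some signs $\epsilon(t)=\pm1$.*

Let $\mathcal S^k$ be the space of symmetric matrices with the trace inner product, and $\mathcal S^k_+$ its positive semidefinite cone. For a signed measure $\mu$ on $T$, write $A(\mu)=\int ff'\,d\mu$. Given $B\in\mathcal S^k$, we study the SDP
$$\min_{\mu\ge0}\ \int g\,d\mu\quad\text{s.t.}\quad A(\mu)\succeq B \tag{1}$$
and its dual
$$\max_{N\succeq0}\ \langle N,B\rangle\quad\text{s.t.}\quad f(t)'Nf(t)\le g(t)\quad\forall\, t\in T. \tag{2}$$
The contact set of a feasible $N$ is
$$T(N):=\{t\in T: f(t)'Nf(t)=g(t)\}.$$

For finite $T$, $g\equiv1$ and $B=cc'$, Qi (2009, Theorem 3.2) proved that the solutions of (1) correspond one-to-one to the $c$-optimal designs. His Theorem 3.6 is a sufficient condition for a given solution to be unique. He outlined an extension to compact ranges, and asked for a theory of the sparsity seen in his computations.

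Much is known about finite domains. There the $c$-optimal design problem is a linear program (Harman and Jurík 2008), or a second-order cone program in the multiresponse case (Sagnol 2011). Uniqueness in the linear program is decided by the criteria of Mangasarian (1979). Harman, Filová and Rosa (2023) study the polytope of all $\phi_p$-optimal designs. Tibshirani (2013) and Schneider and Tardivel (2022) show that $\ell_1$ problems with a generic finite dictionary have unique solutions for all data. Alizadeh, Haeberly and Overton (1997) prove generic nondegeneracy for finite SDPs.

On infinite domains the results known to us need more structure. Hu, Yang and Stufken (2015) prove uniqueness for one-factor models using Chebyshev systems. By the Mairhuber–Curtis theorem, no such system with $k\ge2$ exists on a domain with interior in two or more factors. Transversality arguments in semi-infinite programming (Jongen and Zwier 1985) use a smooth index set and perturb all the data. Bolte, Daniilidis and Lewis (2011) treat generic objectives on a fixed semialgebraic feasible set. For (1), a result of that kind leaves an exceptional set of functions $g$ for each $B$, and there is a continuum of matrices $B$.

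Our main result, Theorem 4.1, gives one exceptional null set that serves for every $B$. Let $\mathcal P_e$ be the space of polynomials on $\mathbb R^q$ of degree at most $e$. If $e\ge4d+3$, then for almost every $g\in\mathcal P_e$ that is positive on $T$, problem (1) has a unique solution for all $B$. This solution is sparse and depends continuously on $B$. The compact set $T$ is arbitrary, and neither $T$ nor $f$ is perturbed. For semialgebraic $T$, the bound improves to $e\ge2d+1$. In the classical model, an arbitrarily small reweighting of the objective of Qi's SDP therefore makes its solution unique and sparse for every $c$ (Corollary 4.2).

The proof rests on two observations. A minimal linear dependence among contact points permits polynomial interpolation of low degree, however many points it involves. Such a dependence also makes a certain gradient the difference of two normals to a set that does not depend on $g$ or $B$. We control these differences by the cap covering method of Ewald, Larman and Rogers (1970).

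Section 2 collects the tools. Section 3 gives exact uniqueness criteria for a prescribed $g$. Section 4 proves the main result, Section 5 shows by examples that its hypotheses matter, and Section 6 concludes.

## 2 Preliminaries

We begin with the standard description of the feasible directions of $\mathcal S_+^k$.

**Lemma 2.1** *Let $Z\in\mathcal S^k_+$ and $D\in\mathcal S^k$. Then $Z+\tau D\succeq0$ for all small $\tau>0$ iff every $b\in\ker Z$ satisfies $b'Db\ge0$, with equality only if $Db=0$.*

**Proof.** For necessity, note that $b'(Z+\tau D)b=\tau b'Db$. If this vanishes, then $(Z+\tau D)b=0$, so $Db=0$.

For sufficiency, restrict both matrices to $(\ker Z\cap\ker D)^\perp$. There $D$ is positive definite on the kernel of $Z$. Taking a Schur complement shows that $Z+\tau D$ is positive definite on this subspace for small $\tau>0$. $\square$

The next lemma is the source of the degrees $2d+1$ and $4d+3$.

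**Lemma 2.2** *Let $N\in\mathcal S^k$, and let $t_1,\dots,t_m$ be distinct points, $m\ge2$. Suppose the matrices $f(t_i)f(t_i)'N$ form a minimal linearly dependent family. Then polynomials in $\mathcal P_{2d+1}$ take arbitrary values at these points, and polynomials in $\mathcal P_{4d+3}$ take arbitrary values and gradients there.*

**Proof.** Fix $i$ and choose $j\ne i$. The family without its $j$th member is independent. Hence some linear functional of $f(t)f(t)'N$ equals $1$ at $t_i$ and vanishes at every $t_l$ with $l\neq i,j$. This is a polynomial in $t$ of degree at most $2d$.

Multiply it by an affine function that equals $1$ at $t_i$ and $0$ at $t_j$. We obtain $L_i\in\mathcal P_{2d+1}$ with $L_i(t_l)=\delta_{il}$ for all $l$. The product of $L_i^2$ and a suitable affine function has any prescribed value and gradient at $t_i$, and has zero value and gradient at the other points. $\square$

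Call a subset of a Euclidean space *$n$-thin* if it is a countable union of bounded sets, each of which can be covered by $O(\varepsilon^{-n})$ balls of radius $\varepsilon$ as $\varepsilon\downarrow0$. An $(\ell-1)$-thin subset of $\mathbb R^\ell$ has Hausdorff dimension at most $\ell-1$, and so has Lebesgue measure zero.

The following lemma is a functional form of the estimate of Ewald, Larman and Rogers (1970) for segments in the boundary of a convex body; see also Fu, Pokorný and Rataj (2017). We include a proof by their method.

**Lemma 2.3** *Let $G:\mathbb R^n\to\mathbb R$ be such that $G-\frac12\|\cdot\|^2$ is convex, and let $Q\subset\mathbb R^n$ be bounded. Then*
$$\{(w,u_1-u_2): w\in Q,\ u_1,u_2\in\partial G(w)\}$$
*can be covered by $O(\varepsilon^{-n})$ balls of radius $\varepsilon$.*

**Proof.** Fix $0<\varepsilon<1$. Let $G^*$ be the conjugate of $G$ and put
$$\Delta(w,u):=G(w)+G^*(u)-u'w\ \ge0 .$$
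If $u_0\in\partial G(w)$, strong convexity gives
$$\Delta(w,u)\le\tfrac12\|u-u_0\|^2,\qquad \Delta(y,u_0)\ge\tfrac12\|y-w\|^2 \qquad\forall\, u,y. \tag{3}$$
Thus the closed convex set $S_w:=\{u:\Delta(w,u)\le\varepsilon^2\}$ contains the $\varepsilon$-ball about each point of $\partial G(w)$. For $u\in S_w$ and any unit vector $b$, we have $u'b\le G(w+b)-G(w)+1$. So all the sets $S_w$, $w\in Q$, lie in one ball that does not depend on $\varepsilon$.

By John's theorem there are a point $a_w$ and an ellipsoid $E_w$ centered at $0$ with
$$a_w+E_w\subseteq S_w\subseteq a_w+nE_w .$$
All semi-axes of $nE_w$ are at least $\varepsilon$. Choose a maximal family $w_1,\dots,w_J\in Q$ for which the sets $a_{w_j}+\frac12E_{w_j}$ are disjoint. The family is finite, and
$$\sum_j\operatorname{vol}(E_{w_j})=O(1). \tag{4}$$

Let $w\in Q$. By maximality, $a_w+\frac12E_w$ contains a point $a$ of some $S_{w_j}$. The function $\psi(u):=\Delta(w_j,u)-\Delta(w,u)$ is affine. It satisfies $\psi\ge-\varepsilon^2$ on $S_w$, and $\psi(a)\le\varepsilon^2$.

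For $u\in\partial G(w)$ we have $u-a\in(n+\frac12)E_w$, and therefore
$$a-\frac{u-a}{2n+1}\in a_w+E_w\subseteq S_w .$$
Evaluating $\psi$ at this point gives
$$\Delta(w_j,u)=\psi(u)\le(2n+2)\psi(a)+(2n+1)\varepsilon^2\le\tau\varepsilon^2,\qquad \tau:=4n+3 .$$
By (3), $\|w-w_j\|\le\sqrt{2\tau}\,\varepsilon$. The convex function $\Delta(w_j,\cdot)$ vanishes at some point $\bar u$, so $u\in\bar u+\tau(S_{w_j}-\bar u)$. It follows that
$$\partial G(w)-\partial G(w)\subseteq 2\tau nE_{w_j}.$$

This ellipsoid has semi-axes at least $\varepsilon$, so $O(\operatorname{vol}(E_{w_j})\varepsilon^{-n})$ balls of radius $\varepsilon$ cover it. Summing over $j$ and using (4) proves the lemma. $\square$

Let $Y\subseteq\mathbb R^n$ be any set. A vector $\nu$ is a *proximal normal* to $Y$ at $w\in Y$ if, for some $R$,
$$\nu'(y-w)\le R\|y-w\|^2\qquad\forall\, y\in Y. \tag{5}$$
It suffices to check (5) for $y$ near $w$, since $R$ may be enlarged. Define
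$$\Lambda(Y):=\{(w,\nu_1-\nu_2): w\in Y,\ \nu_1,\nu_2\text{ are proximal normals to }Y\text{ at }w\}.$$

**Lemma 2.4** *For every $Y\subseteq\mathbb R^n$, the set $\Lambda(Y)$ is $n$-thin.*

**Proof.** For an integer $R\ge1$, let $\mathcal N_R$ consist of the pairs $(w,\nu)$ that satisfy (5) with $w\in Y$ and $\|w\|,\|\nu\|\le R$. If $\mathcal N_R\ne\emptyset$, define the finite function
$$G(y):=\tfrac12\|y\|^2+\sup_{(w,\nu)\in\mathcal N_R}\big\{R\|w\|^2+(\nu+2Rw)'(y-w)\big\}.$$
By (5), each affine function in the supremum is at most $R\|y\|^2$ on $Y$, with equality at $y=w$. Hence $\nu+(2R+1)w\in\partial G(w)$ for all $(w,\nu)\in\mathcal N_R$. Apply Lemma 2.3 and take the union over $R$. $\square$

## 3 Optimal Designs via SDP (1)

We first record the standard duality facts.

**Proposition 3.1** *For every $B\in\mathcal S^k$, problems (1) and (2) are solvable and have a common value $v(B)$, which is continuous in $B$. If $N$ solves (2), then a feasible $\mu$ solves (1) iff*
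$$\operatorname{supp}(\mu)\subseteq T(N)\quad\text{and}\quad A(\mu)N=BN. \tag{6}$$

**Proof.** The set $\mathcal K:=\{M(\xi):\xi\text{ a design}\}-\mathcal S_+^k$ is closed and convex, and has $0$ in its interior. The measure $\mu=\tau\xi/g$ has cost $\tau$ and satisfies $A(\mu)=\tau M(\xi)$. So the value $v$ of (1) is the gauge of $\mathcal K$, which is continuous.

If $v(B)=0$, then $B\preceq0$, and $\mu=0$, $N=0$ are solutions. Otherwise $B/v(B)$ is a boundary point of $\mathcal K$, so (1) is solvable. A supporting hyperplane gives $N$ with $\langle N,B\rangle=v(B)$ and $\langle N,\cdot\rangle\le1$ on $\mathcal K$. The latter says that $N$ is feasible for (2). The remaining claims follow from
$$\int g\,d\mu-\langle N,B\rangle=\int(g-f'Nf)\,d\mu+\langle N,A(\mu)-B\rangle ,$$
where both terms on the right are nonnegative for feasible $\mu$ and $N$. $\square$

Let $K$ be a $k\times s$ matrix of rank $s$. The information matrix $C_K(\xi)$ for $K'\theta$ is the largest $C\succeq0$ with $KCK'\preceq M(\xi)$ (Pukelsheim 2006, Chapter 3). Its least eigenvalue is at least $1/\tau$ iff $\tau M(\xi)\succeq KK'$. Therefore
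$$\mu\longmapsto\xi=g\mu/v(KK') \tag{7}$$
is a bijection from the solutions of (1) with $B=KK'$ onto the $E$-optimal designs for $K'\theta$. For $K=c$ these are the $c$-optimal designs, and (7) is Qi's correspondence.

By Theorem 1.1, $v(cc')=\rho(c)^2$. So for $B=cc'$, the matrix $N=hh'$ solves (2) whenever
$$h'x\le1\quad\forall\, x\in\mathcal R,\qquad h'c=\rho(c). \tag{8}$$

We can now give the exact form of Qi's uniqueness theorem.

**Theorem 3.2** *Let $\mu$ be a finitely supported solution of (1), let $N$ solve (2), and put $Z=A(\mu)-B$. Then $\mu$ is the only solution of (1) iff $z=0$ is the only finitely supported signed measure on $T(N)$ such that*

*(a) $z(\{t\})\ge0$ for all $t\notin\operatorname{supp}(\mu)$;*

*(b) $A(z)N=0$;*

*(c) $b'A(z)b\ge0$ for all $b\in\ker Z$, with equality only if $A(z)b=0$.*

*If $B=cc'\neq0$ and $N=hh'$ with $h$ as in (8), then (c) may be deleted.*

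**Proof.** If $z\neq0$ satisfies (a)–(c), then $\mu+\tau z$ is another solution for small $\tau>0$, by Lemma 2.1 and (6).

Conversely, the solution set is convex and weakly compact. Its extreme points have finite support. Indeed, a measure with infinite support splits into arbitrarily many nonzero parts on disjoint sets, and these can be rescaled in two opposite ways without changing $A$ or the cost. If $\mu$ is not the only solution, the Krein–Milman theorem thus gives a finitely supported solution $\tilde\mu\ne\mu$. Then $z=\tilde\mu-\mu$ satisfies (a)–(c), again by (6) and Lemma 2.1.

For the last claim, assume (a) and (b). For small $\tau>0$, the matrix $\tilde A=A(\mu+\tau z)$ is positive semidefinite. It satisfies $\tilde Ah=\rho(c)c$ and $h'\tilde Ah=\rho(c)^2$. The Cauchy–Schwarz inequality gives $\tilde A\succeq cc'$, and (c) follows from Lemma 2.1. $\square$

For finite $T$ and $B=cc'$, this is the usual linear programming criterion. Qi's condition consists of (a), (b) and a semidefinite inequality for $A(z)$ on $\ker Z\cap\ker N$. That inequality must be read as $\succeq0$, and it is then redundant. (The July 2009 text has $\preceq0$. With that sign, $T=\{-1,0,1\}$, $f=(1,t)'$, $c=h=(1,0)'$, $\mu=\delta_0$ is a counterexample.)

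We turn to uniqueness for all $B$ at once. Call $g$ *regular* if, for every $N$ feasible for (2),
$$\text{the matrices } f(t)f(t)'N,\ \ t\in T(N),\ \text{ are linearly independent.} \tag{9}$$
This is a constraint nondegeneracy condition imposed on the whole dual feasible set.

**Theorem 3.3** *Problem (1) has a unique solution $\mu_B$ for every $B\in\mathcal S^k$ iff $g$ is regular. If $g$ is not regular, uniqueness already fails for some $B\succeq0$. If $g$ is regular, the following also hold.*

*(i) The map $B\mapsto\mu_B$ is weakly continuous.*

*(ii) If $B$ has $s$ positive eigenvalues, then $\mu_B$ has at most $ks-s(s-1)/2$ support points.*

*(iii) For every $k\times s$ matrix $K$ of rank $s$ and every $p\in[-\infty,1)$, there is exactly one $\phi_p$-optimal design for $K'\theta$. Its support obeys the bound in (ii).*

The bound in (ii) is Fellman's classical bound for *some* optimal design; see Pukelsheim (2006, Section 8.2).

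**Proof.** Let $g$ be regular and let $N$ solve (2). By (9), $T(N)$ is finite and (6) determines $\mu$.

Suppose $g$ is not regular. Then there are a feasible $N=HH'$ and a finitely supported signed measure $z\ne0$ on $T(N)$ with $A(z)H=0$. Let $z_+$ and $z_-$ be its positive and negative parts. Put
$$V:=A(z_+)H=A(z_-)H,\qquad B:=V(H'V)^\dagger V'\succeq0,$$
where $\dagger$ denotes the Moore–Penrose inverse. Every $A\succeq0$ satisfies $A\succeq AH(H'AH)^\dagger H'A$, so both $z_+$ and $z_-$ are feasible for (1). Both have cost $\operatorname{tr}(H'V)=\langle N,B\rangle$. They are therefore two distinct solutions.

(i) If $B_j\to B$, the measures $\mu_{B_j}$ have bounded mass. Each weak limit point is feasible for $B$ and has cost $v(B)$, so it equals $\mu_B$.

(ii) We may assume $\mu_B\ne0$. Let $N=HH'$ solve (2), with $H$ of full column rank. By (6), $H'A(\mu_B)H=H'BH$. This matrix is positive semidefinite, so its rank $j$ is at most $s$. Its range is spanned by the vectors $H'f(t)$, $t\in\operatorname{supp}(\mu_B)$.

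Let the columns of $U$ be an orthonormal basis of that range, and put $H_1=HU$. On the support we have $ff'N=ff'H_1H_1'$, so the matrices $ff'H_1$ are independent by (9). They lie in the space $\{V\in\mathbb R^{k\times j}:H_1'V\text{ is symmetric}\}$, whose dimension is
$$kj-j(j-1)/2\le ks-s(s-1)/2 .$$

(iii) For $p=-\infty$, use (7). For $-\infty<p<1$, an optimal information matrix maximizes $\operatorname{tr}(C^p)/p$, or $\log\det C$ if $p=0$, over the compact convex set $\{C\succeq0:KCK'\in\mathcal K\}$. By strict concavity there is exactly one maximizer $C$, and $C\neq0$.

For any optimal design $\xi$, the measure $\xi/g$ is feasible for (1) with $B=KCK'$ and has cost $1$. A feasible measure of cost $\tau<1$ would give a design with information matrix at least $C/\tau$, which is impossible. Hence $\xi=g\mu_B$. $\square$

## 4 Almost Every Variance Function on a Compact Set $T$

Let $\ell=\dim\mathcal P_e$. Let $\mathcal E_e$ be the set of those $g\in\mathcal P_e$ that are positive on $T$ and not regular.

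**Theorem 4.1**

*(i) If $T$ is any compact set and $e\ge4d+3$, then $\mathcal E_e$ is $(\ell-1)$-thin.*

*(ii) If $T$ is compact and semialgebraic and $e\ge2d+1$, then $\mathcal E_e$ lies in the zero set of a nonzero polynomial on $\mathcal P_e$.*

*In either case, for almost every $g\in\mathcal P_e$ that is positive on $T$, problem (1) has a unique solution for all $B\in\mathcal S^k$ simultaneously, and conclusions (i)–(iii) of Theorem 3.3 hold.*

**Proof.** For $2\le m\le k^2+1$, put $n=mq+m-1$. Write points of $\mathbb R^n$ as
$$w=(t_1,\dots,t_m,\lambda_2,\dots,\lambda_m),$$
and set $\lambda_1=1$. Define
$$A_w:=\sum_{i=1}^m\lambda_if(t_i)f(t_i)',\qquad \Phi_g(w):=\sum_{i=1}^m\lambda_ig(t_i),$$
$$Y_{m,j}:=\{w: t_1,\dots,t_m\in T,\ \operatorname{rank}A_w=j\},\qquad 0\le j\le k.$$
There are finitely many sets $Y_{m,j}$, and they depend only on $T$ and $f$.

*Step 1: a condition that does not involve $N$.* Let $g\in\mathcal E_e$. Choose a feasible $N$ that violates (9), and a minimal dependent subfamily of the matrices in (9). These matrices have trace $g(t)>0$, so the subfamily has $m$ members with $2\le m\le k^2+1$. After scaling the dependence, we obtain a point $w$ with distinct $t_i\in T(N)$, all $\lambda_i\ne0$, and $A_wN=0$. Let $j=\operatorname{rank}A_w$. We claim that
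$$\Phi_g(w)=0\qquad\text{and}\qquad(w,\nabla\Phi_g(w))\in\Lambda(Y_{m,j}). \tag{10}$$

Let $\tilde w\in Y_{m,j}$ be close to $w$. With respect to $\mathbb R^k=\operatorname{range}(A_w)\oplus\ker A_w$, write
$$A_{\tilde w}=\begin{bmatrix}A_{11}&A_{12}\\A_{12}'&A_{22}\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\0&N_{22}\end{bmatrix}.$$
Here $A_{11}^{-1}$ is bounded and $A_{12}=O(\|\tilde w-w\|)$. Since $A_{\tilde w}$ has rank $j$, we have $A_{22}=A_{12}'A_{11}^{-1}A_{12}$. Consequently
$$\langle N,A_{\tilde w}\rangle=O(\|\tilde w-w\|^2). \tag{11}$$
If $j=0$, then (11) is trivial.

The polynomial $r:=g-f'Nf$ is nonnegative on $T$ and vanishes at each $t_i$. We have $\Phi_g=\Psi_1-\Psi_2$, where
$$\Psi_1(\tilde w):=\langle N,A_{\tilde w}\rangle+\sum_{i:\,\lambda_i>0}\tilde\lambda_i\,r(\tilde t_i),\qquad \Psi_2(\tilde w):=-\sum_{i:\,\lambda_i<0}\tilde\lambda_i\,r(\tilde t_i).$$
Both polynomials vanish at $w$. Near $w$, each $\tilde\lambda_i$ has the sign of $\lambda_i$. Together with (11), this shows that $\Psi_1$ and $\Psi_2$ are bounded below by a constant times $-\|\tilde w-w\|^2$ on $Y_{m,j}$ near $w$.

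By Taylor's formula, $-\nabla\Psi_1(w)$ and $-\nabla\Psi_2(w)$ are proximal normals to $Y_{m,j}$ at $w$. This proves (10).

*Step 2: proof of (i).* Consider the linear map
$$J_w:\mathcal P_e\to\mathbb R^{n+1},\qquad J_w\gamma:=(\Phi_\gamma(w),\nabla\Phi_\gamma(w)).$$
Its components are $\sum_i\lambda_i\gamma(t_i)$, the vectors $\lambda_i\nabla\gamma(t_i)$, and the values $\gamma(t_2),\dots,\gamma(t_m)$. At the point found in Step 1, $J_w$ is onto by Lemma 2.2.

Fix a Euclidean norm on $\mathcal P_e$. By Lemma 2.4, the pairs $(w,\nu)\in\Lambda(Y_{m,j})$ with $J_w$ onto form a countable union of bounded sets $\Lambda_0$ with two properties:

- $\Lambda_0$ is covered by $O(\varepsilon^{-n})$ balls of radius $\varepsilon$ with centers in $\Lambda_0$;
- the $n+1$ singular values of $J_w$ are bounded away from zero on $\Lambda_0$.

By (10), $\mathcal E_e$ is contained in a countable union of sets of the form
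$$\mathcal G:=\{g:\ \|g\|\le R,\ J_wg=(0,\nu)\text{ for some }(w,\nu)\in\Lambda_0\}.$$

Let $g\in\mathcal G$, and suppose its pair $(w,\nu)$ lies in the covering ball with center $(\bar w,\bar\nu)$. Since $J_w$ is polynomial in $w$,
$$\|J_{\bar w}g-(0,\bar\nu)\|=O(\varepsilon).$$
So $g$ lies within $O(\varepsilon)$ of the affine subspace $J_{\bar w}^{-1}(0,\bar\nu)$, which has dimension $\ell-n-1$. All such $g$ with $\|g\|\le R$ are covered by $O(\varepsilon^{-(\ell-n-1)})$ balls of radius $\varepsilon$. Summing over the $O(\varepsilon^{-n})$ centers, we cover $\mathcal G$ by $O(\varepsilon^{-(\ell-1)})$ balls. This proves (i).

*Step 3: proof of (ii).* We use two facts from Bochnak, Coste and Roy (1998, Sections 2.9 and 9.6). A semialgebraic set is a finite union of Nash (smooth semialgebraic) manifolds. The critical values of a Nash map from such a manifold to $\mathbb R^\ell$ form a semialgebraic set of dimension less than $\ell$.

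The points $w\in Y_{m,j}$ at which the functional $\gamma\mapsto\Phi_\gamma(w)$ is nonzero on $\mathcal P_e$ form a semialgebraic set. By Lemma 2.2, it contains the point found in Step 1. Decompose it into finitely many Nash manifolds $S$. For each $S$, the set
$$\mathcal Z_S:=\{(w,g)\in S\times\mathcal P_e:\Phi_g(w)=0\}$$
is a Nash manifold. Its tangent vectors at $(w,g)$ are the pairs $(\dot w,\gamma)$ with $\dot w$ tangent to $S$ and
$$\nabla\Phi_g(w)'\dot w+\Phi_\gamma(w)=0.$$

Every proximal normal to $Y_{m,j}$ at $w\in S$ is orthogonal to the tangent space of $S$. Under (10), the last equation therefore reduces to $\Phi_\gamma(w)=0$, which confines $\gamma$ to a hyperplane. Hence $g$ is a critical value of the projection $\mathcal Z_S\to\mathcal P_e$.

Thus $\mathcal E_e$ lies in a finite union of semialgebraic sets of dimension less than $\ell$. Such a union lies in the zero set of a nonzero polynomial. The final assertion follows from Theorem 3.3. $\square$

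We now return to the classical model, and use $g$ only as a weight in the objective.

**Corollary 4.2** *Let $\mathcal X\subset\mathbb R^k$ be any compact set spanning $\mathbb R^k$, and let $\eta>0$. For almost every $g$ in the nonempty open set $\{g\in\mathcal P_7:1<g<1+\eta\text{ on }\mathcal X\}$, the problem*
$$\min_{\mu\ge0}\int g\,d\mu\quad\text{s.t.}\quad\int xx'\,d\mu\succeq cc'$$
*has exactly one solution $\mu_c$ for every $c\neq0$. The design $\mu_c/\mu_c(\mathcal X)$ has at most $k$ support points and is weakly continuous in $c$. In the model with constant variance, its $c$-efficiency is at least $1/(1+\eta)$. If $\mathcal X$ is semialgebraic, $\mathcal P_3$ may replace $\mathcal P_7$.*

**Proof.** Apply Theorem 4.1 with $d=1$. Only the efficiency bound remains. Let $\mu^0$ solve the problem with $g\equiv1$, so that $\mu^0(\mathcal X)$ is the optimal variance. The variance of our design is at most
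$$\mu_c(\mathcal X)\le\int g\,d\mu_c\le\int g\,d\mu^0\le(1+\eta)\,\mu^0(\mathcal X).\qquad\square$$

## 5 Examples

The first example shows that the weight in Corollary 4.2 cannot be omitted.

**Example 5.1** Let $g\equiv1$, and let the first regression function be the constant $1$. For $h=(1,0,\dots,0)'$ we have $T(hh')=T$. So $g$ is not regular as soon as $T$ has more than $k$ points.

A continuous choice of optimal designs may also be impossible. Take $f(t)=(1,t')'$ and
$$T=\{(s,s^2,0):0\le s\le1\}\cup\{(s,s^2,\pm1):-1\le s\le0\}.$$
For $c_s=(1,s,s^2,0)'$ with $|s|\le1$, we have $\rho(c_s)=1$. By (6), every optimal design satisfies $\int f\,d\xi=c_s$. For $s>0$ it is the point mass at $(s,s^2,0)$. For $s<0$ it has equal masses at $(s,s^2,\pm1)$. The two limits at $s=0$ differ.

The second example shows that $2d+1$ cannot be lowered to $2d$ in Theorem 4.1(ii).

**Example 5.2** Let $T=[-1,1]^q$, and let $f$ consist of all monomials of degree at most $d$. The linear map $N\mapsto f'Nf$ is onto $\mathcal P_{2d}$. Hence the polynomials $g=f'Nf$ with $N\succ0$ form a nonempty open subset of $\mathcal P_{2d}$. None of them is regular, because $T(N)=T$ is infinite.

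The last example shows that the bound $2d+1$ does not extend to all compact domains. It adapts the idea of Whitney's (1935) function with an interval of critical values.

**Example 5.3** Let $t=(x,z,y)\in\mathbb R^4\times\mathbb R\times\mathbb R$ and $f(t)=(1,t')'$, so that $d=1$. Let $\mathcal C$ be the Cantor set of points
$$x=\sum_{j\ge1}2\cdot3^{-j}b_j,\qquad b_j\in\{0,1\}^4.$$
Read $b_j$ as a binary integer $[b_j]\in\{0,\dots,15\}$, and put $W(x)=\sum_j16^{-j}[b_j]$. Then $W(\mathcal C)=[0,1]$. If $x$ and $\tilde x$ first differ at digit $j$, then $\|x-\tilde x\|\ge3^{-j}$ and $|W(x)-W(\tilde x)|\le16^{1-j}$. Hence
$$|W(x)-W(\tilde x)|\le16\|x-\tilde x\|^2. \tag{12}$$
Take
$$T=\{(x,W(x),0):x\in\mathcal C\}\ \cup\ \big([-4,4]^4\times\{0\}\times\{1\}\big)\ \cup\ \big([-4,4]^5\times\{2,3\}\big).$$
We show that $\mathcal E_3$ has nonempty interior.

Let $\kappa$ be any cubic form in a small fixed neighborhood of $y\|x\|^2+y^2z+y^3/2$. By the implicit function theorem, the equations
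$$\kappa(u,v,1)=0,\qquad\nabla_x\kappa(u,v,1)=0$$
have a solution $(u,v)$ near $(0,-1/2)$. Choose $x_0\in\mathcal C$ with $W(x_0)=-v$. The line $y\mapsto(x_0+yu,\,(y-1)v,\,y)$ meets $T$ at $y=0,1,2,3$.

Put $a=x-x_0-yu$, $b=z-(y-1)v$ and $\beta=\partial_z\kappa(u,v,1)$. On $T$, uniformly in $\kappa$,
$$\kappa(x-x_0,z+v,y)=\kappa(yu+a,\,yv+b,\,y)=\beta y^2b+O(\|a\|^2+b^2).$$
Define
$$r:=\kappa(x-x_0,z+v,y)+\beta(6-5y)b+R(\|a\|^2+b^2).$$
Then $r$ vanishes on the line. For a constant $R_0$ independent of $\kappa$ and $R$, we have on $T$
$$r\ge\beta(y-2)(y-3)b+(R-R_0)(\|a\|^2+b^2).$$
The first term vanishes for $y=2,3$. For $y=1$ we have $b=0$, and for $y=0$ we have $|b|\le16\|a\|^2$ by (12). So $r\ge0$ on $T$ for a large fixed $R$.

The polynomial $\kappa-r$ has degree at most two and uniformly bounded coefficients. Fix a small $\eta>0$, and let $g=f'N_0f+\eta\kappa$ with $N_0$ near the identity. Then $g-\eta r=f'Nf$ for some $N\succ0$. Thus $g>0$ on $T$, the matrix $N$ is feasible for (2), and $T(N)$ contains four equally spaced collinear points.

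The matrices $ff'$ at these points are dependent, with coefficients $1,-3,3,-1$. So $g$ is not regular. As $N_0$ and $\kappa$ vary, these $g$ fill an open subset of $\mathcal P_3$.

## 6 Conclusion

For a prescribed variance function, including $g\equiv1$, Theorem 3.2 characterizes uniqueness on any compact domain. Theorem 4.1 shows that for almost every positive variance function in $\mathcal P_e$, $e\ge4d+3$, no case-by-case test is needed. Every $c$, and every subsystem under every $\phi_p$ with $-\infty\le p<1$, then has a single optimal design, and that design is sparse.

On semialgebraic domains, degree $2d+1$ suffices and degree $2d$ does not. We have not determined the least sufficient degree for arbitrary compact domains. For $d=1$, degree seven suffices and degree three does not.
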